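# Verifying Discounted POMDP Planners: Safety Takes a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to plan for safety in a Partially Observable Markov Decision Process (POMDP) is to penalize failure and optimize the discounted reward. Chakraborty et al. use such a planner as an oracle, learn a finite-state controller from it, and model-check the controller. We ask whether the oracle itself can be model-checked. An optimal discounted policy may need infinite memory and can simulate any counter machine. Nevertheless, we show that for every discount factor, its probability of staying safe forever can be approximated from a bounded number of action queries. The reason is that almost all of its failures occur before a horizon that is a tower of exponentials of height linear in the number of states. This height is tight up to a constant factor. For any fixed discount factor, we construct POMDPs with $O(k)$ states in which every optimal policy survives a tower of height $k$ many steps with probability at least $1-2^{-k}$, and yet fails almost surely. Verifying the oracle is therefore TOWER-complete, although synthesizing a near-optimal controller is elementary.

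## 1 Introduction

The threshold-safety problem asks for a POMDP policy that avoids the bad states forever with probability above a given threshold. It is undecidable [12], and online planners such as DESPOT [17] do not address it directly, since they optimize discounted rewards. The framework CPLUS of Chakraborty, Majumdar, Mathew, Mukherjee and Raskin [4] connects the two settings. It assigns reward $-1$ to failure, uses a discounted planner as an *action oracle*, learns a finite-state controller (FSC) from the answers, and submits that controller to a model checker.

The policy of the oracle is never verified in this process. Yet the completeness guarantee of [4] depends on that policy being safe enough, and it is the policy executed by anyone who runs the planner online. This leads to our question.

> Given a POMDP and action queries to an optimal discounted policy, can one estimate the probability that this policy stays safe forever?

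Unfolding the policy for $t$ steps gives an upper bound on this probability. The difficulty is to know when to stop. A discounted planner will exchange a small risk now for a slightly larger risk later. By repeating the exchange, like a debtor who keeps refinancing, it can turn a negligible risk into certain failure. Since it can also simulate a counter machine, one might expect it to do so after an uncomputably long delay.

We show that a finite POMDP limits this refinancing, and we determine the limit.

- **Upper bound (Theorem 1, Corollary 1).** For every discount factor, an optimal policy fails after time $jH$ with probability at most $e^{-j}$. If there are $n$ non-bad states, $H$ is a tower of $n+2$ exponentials in the input size. The oracle can thus be verified to any precision, with no regularity assumption. This extends to planners with bounded relative error.
- **Lower bound (Theorems 2 and 3).** For every fixed discount factor, including the value $0.95$ used in [4], a tower of height $\Omega(n)$ is necessary. Distinguishing safety probability $0$ from safety probability at least $0.99$ is TOWER-hard. This holds even without informative observations, and with an oracle that runs in polynomial time.
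- **Choice of the discount factor (Theorem 4).** To guarantee that the oracle is nearly optimal for safety, a discount factor doubly exponentially close to $1$ suffices, and in the worst case it is necessary.

These results give a complexity-theoretic reason for the architecture of [4]: in the worst case, it is non-elementarily harder to certify the planner than to replace it by a certified controller.

**Related Works.** The closest work is [4]. Its Proposition 1 relates safety to discounted reward as the discount factor tends to $1$, and it leaves the error at a fixed discount factor unquantified.

The *optimal* safety probability of a POMDP is known to be approximable (see [8, Sect. 1]), and near-optimal finite-memory policies exist even for long-run average objectives [7]. These results do not evaluate a policy that was optimized for a different objective. Barrier certificates [1] give sufficient conditions for properties of the belief dynamics, but no decision procedure.

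In control theory, discounted optimal controllers are known to be stabilizing, under suitable assumptions, when the discount factor is close to $1$ [9,15]. See [14] for stochastic systems. The first part of Theorem 4 is an argument in that tradition. For smaller discount factors, stability fails already for linear systems with quadratic costs [3]. In contrast, Theorem 1 holds for all discount factors. We know of no earlier decidability or complexity result for our question.

We reuse several ideas. Lemma 1 rests on the standard analysis of belief supports [2,6], and Theorem 1 uses the familiar pigeonhole search for an empty range of scales. Storing unbounded data in real coordinates is classical for piecewise-affine systems [10]. Our nested procedures are in the spirit of Lipton's construction [11]. The example in Theorem 4 adapts the doubly exponential construction of [5].

The proofs of the lemmas are given in the Appendix.

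## 2 Preliminaries

**Definition 1 (POMDP).** A POMDP $\mathcal P=(S,A,P,s_0,Z,O)$ consists of finite sets of states, actions and observations, rational transition probabilities $P(s,a,s')$, an initial state $s_0$, and an observation map $O:S\to Z$. All actions are enabled everywhere.

We fix $\mathsf{Bad}\subseteq Z$ with $O(s_0)\notin\mathsf{Bad}$. A state is *bad* if its observation is in $\mathsf{Bad}$. The POMDP is *blind* if all non-bad states have the same observation. Throughout, $n$ is the number of non-bad states, $p$ is the least positive transition probability, and
$$L=2^n,\qquad \kappa=Lp^{-L}.$$

The *failure time* $\tau\in\mathbb N\cup\{\infty\}$ is the first time a bad state is visited. The safety event $\Box\neg\mathsf{Bad}$ is $\{\tau=\infty\}$. As in [4], policies are deterministic. We can therefore identify a history of a policy $\sigma$ with the sequence $h$ of observations received after time $0$. Only histories without bad observations matter. An *action query* on $h$ returns $\sigma(h)$.

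A *sub-belief* $b$ is a nonnegative row vector on the non-bad states, supported within one observation. Its total mass is $|b|$. We put $\mathbb P_b^\sigma=\sum_s b(s)\mathbb P_s^\sigma$, and omit $b$ when it is the unit mass on $s_0$.

Let $f_a(s)$ be the probability that action $a$ leads from $s$ to a bad state. For $z\notin\mathsf{Bad}$, let $M_{a,z}(s,s')$ be $P(s,a,s')$ if $O(s')=z$, and $0$ otherwise. Given $b$ and $\sigma$, let $b_h=b$ for the empty history, and let
$$b_{hz}=b_hM_{\sigma(h),z}.$$
These vectors are not normalized.

Under the reward of [4], a path earns the discounted reward $\mathsf{Rew}^\lambda=-\lambda^\tau$, where $\lambda\in(0,1)$ and $\lambda^\infty=0$.

**Definition 2 ($\lambda$-optimal policy).** Let $V(b)=\min_\sigma\mathbb E_b^\sigma(\lambda^\tau)$. A policy is *$\lambda$-optimal* if it attains this minimum from $s_0$.

Bellman's equation reads
$$V(b)=\min_a Q(b,a),\qquad Q(b,a)=\lambda\Big(bf_a+\sum_z V(bM_{a,z})\Big).$$
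A policy is $\lambda$-optimal exactly when $Q(b_h,\sigma(h))=V(b_h)$ for all $h$.

**Example 1.** Suppose that in $s_0$, action *wait* fails with probability $0.001$ and otherwise stays in $s_0$. Action *stop* fails with probability $0.1$ and otherwise enters a safe sink. For $\lambda=0.95$, waiting forever gives $\mathbb E(\lambda^\tau)<0.02$, while stopping gives $0.095$. The optimal policy waits forever, and it fails almost surely.

Let $\exp_0(y)=y$, $\exp_{j+1}(y)=2^{\exp_j(y)}$ and $\mathrm{tow}(k)=\exp_k(1)$. The class TOWER consists of the problems decidable in time $\mathrm{tow}(f(N))$ on inputs of size $N$, for some elementary $f$. Hardness is under elementary reductions [16].

## 3 The Oracle-verification Problem

> **Problem 1 (Oracle verification).**
>
> **Input:** A POMDP $\mathcal P$, a set $\mathsf{Bad}$, rationals $\lambda,\varepsilon\in(0,1)$, and action queries to a $\lambda$-optimal policy $\sigma$.
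>
> **Output:** A number within $\varepsilon$ of $\mathbb P^\sigma(\Box\neg\mathsf{Bad})$.

We first isolate the property of optimal policies that we need. A set $X$ of non-bad states with a common observation is *safe* if a single policy surely avoids $\mathsf{Bad}$ from every state of $X$. The empty set is safe. The *debt* of a sub-belief is the least mass that must be given up to make the rest safe:
$$d(b)=\min_{X\text{ safe}}\ \sum_{s\notin X}b(s).$$
Given $b$ and $\sigma$, the expected debt at time $t$ is $D_t=\sum_{|h|=t}d(b_h)$.

**Definition 3 (Prudent policy).** Let $K\ge2$. A policy $\sigma$ is *$K$-prudent from $b$* if, for every history $h$,
$$b_hf_{\sigma(h)}+\sum_z d(b_{hz})\ \le\ K\,d(b_h).\tag{1}$$

Condition (1) permits the debt to be multiplied by $K$ at every step. Our first theorem shows that such growth cannot be sustained.

**Theorem 1.** *Let $B=K/p$, and define*
$$t_0=0,\qquad t_{i+1}=L\big\lceil 2np^{-L}B^{t_i}\big\rceil,\qquad C=2nB^{t_n},\qquad H=t_{n+1}.$$
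*If $\sigma$ is $K$-prudent from $b$, then*
$$\mathbb P_b^\sigma(\tau<\infty)\le C\,d(b)\qquad\text{and}\qquad \mathbb P_b^\sigma(jH<\tau<\infty)\le e^{-j}|b|\quad\text{for all }j\in\mathbb N.$$
*Moreover, $H\le\exp_{n+1}(2\gamma)$, where $\gamma=\log_2\max\{16,B,3n\kappa\}$.*

The following two lemmas relate debt to failure, and optimality to prudence (proofs in Appendix A).

**Lemma 1.** *For every sub-belief $b$, some FSC fails from $b$ with probability at most $d(b)$. Every policy $\sigma$ satisfies*
$$\mathbb P_b^\sigma(t<\tau\le t+L)\ge p^LD_t\quad\text{for all }t\in\mathbb N.\tag{2}$$
*In particular, $\sum_tD_t\le\kappa|b|$.*

**Lemma 2.** *We have $(\lambda p)^Ld(b)\le V(b)\le\lambda d(b)$. If $Q(b_h,\sigma(h))\le\rho V(b_h)$ for all $h$, then $\sigma$ is $K$-prudent from $b$ for $K=\max\{2,\rho(\lambda p)^{-L}\}$. This applies to $\lambda$-optimal policies with $\rho=1$.*

*Proof (of Theorem 1).* Write $d=d(b)$.

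*Step 1: a state of large mass cannot fail soon.* Suppose that under $\sigma$ some path from $s$ fails at time $t\ge1$. Let $h$ be its history after $t-1$ steps. The path has probability at least $p^t$, so (1) gives
$$b(s)p^t\le b_hf_{\sigma(h)}\le Kd(b_h)\le K^td.$$
Hence only states with $b(s)\le B^td$ can fail within $t$ steps. In particular, if $d=0$, the failure probability is $0$.

*Step 2: the expected debt halves at bounded cost.* Let $d>0$. The $n+1$ intervals
$$(B^{t_i}d,\ B^{t_{i+1}}d],\qquad 0\le i\le n,$$
are disjoint, and $b$ has $n$ entries. Choose $i$ whose interval contains no entry. By Step 1, every state that can fail within $t_{i+1}$ steps has mass at most $B^{t_i}d$. Therefore
$$\mathbb P_b^\sigma(\tau\le t_{i+1})\le nB^{t_i}d\le Cd/2.$$
Now sum (2) over $t=0,L,\dots,t_{i+1}-L$. There are at least $2np^{-L}B^{t_i}$ such times, and their values $D_t$ sum to at most $np^{-L}B^{t_i}d$. So one of them satisfies
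$$D_t\le d/2\qquad\text{and}\qquad\mathbb P_b^\sigma(\tau\le t)\le Cd/2.\tag{3}$$
Since $D_0=d$, this time $t$ is positive.

*Step 3: the total failure probability.* We prove $\mathbb P_b^\sigma(\tau\le m)\le Cd(b)$ by induction on $m$, simultaneously for all $b$ and all $\sigma$ that are $K$-prudent from $b$. By Step 1 we may assume $d>0$. Take $t$ as in (3). If $m\le t$, we are done. Otherwise, the continuation of $\sigma$ after any $h$ is $K$-prudent from $b_h$. The induction hypothesis for $m-t$ then gives
$$\mathbb P_b^\sigma(\tau\le m)\le Cd/2+CD_t\le Cd.$$
Letting $m\to\infty$ proves the first claim.

*Step 4: late failures.* Let $R_t=\mathbb P_b^\sigma(t<\tau<\infty)$. Apply Step 3 after each history of length $t$, and then use (2):
$$R_t\le CD_t\le Cp^{-L}(R_t-R_{t+L}).$$
Thus $R_{t+L}\le(1-p^L/C)R_t$. As $H=L\lceil Cp^{-L}\rceil$, we get $R_{t+H}\le R_t/e$. This proves the second claim.

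Finally, $t_{i+1}\le3n\kappa B^{t_i}\le2^{\gamma(t_i+1)}$. Put $m_i=2\gamma(t_i+1)$. Since $4\gamma\le2^\gamma\le 2^{m_i/2}$, we have $m_{i+1}\le4\gamma\,2^{m_i/2}\le2^{m_i}$. Hence $H\le m_{n+1}\le\exp_{n+1}(2\gamma)$. ∎

**Corollary 1.** *On inputs of size $N$, Problem 1 can be solved in time $\exp_{n+3}(O(N))$, using queries of length at most $\exp_{n+2}(O(N))$.*

*Proof.* Take $K$ from Lemma 2, so that $\gamma\le2^{O(N)}$. Let $t=H\lceil\ln(1/\varepsilon)\rceil$. Query all positive-probability histories of length less than $t$, and compute $\mathbb P^\sigma(\tau>t)=\sum_{|h|=t}|b_h|$ exactly. This exceeds the safety probability by $\mathbb P^\sigma(t<\tau<\infty)\le\varepsilon$. ∎

**Remark 1 (Inexact oracles).** Lemma 2 allows any bounded relative error. Additive error is different. Take a blind POMDP with two non-bad states $s_0,s_1$ and three actions:

- *mix* sends both states to the uniform distribution;
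- *halve* fixes $s_0$, and moves $s_1$ to $s_0$ with probability $1/2$;
- *drop* fixes $s_0$, and fails from $s_1$.

Always playing *halve* is surely safe, so $V=0$. Another policy plays *halve* for an arbitrarily long time, and then repeats $\mathit{mix}\cdot\mathit{halve}^j\cdot\mathit{drop}$ forever. At every normalized belief, its action is within $2^{-j}$ of optimal. Yet it fails almost surely, and no finite set of queries separates the first policy from all policies of the second kind.

A sampling-based planner with cached answers can, however, be made prudent. Whenever its action violates (1), play instead the first action of a surely safe policy for a set $X$ attaining $d(b_h)$. The mass in $X$ then moves into safe sets, so (1) holds even with factor $1$. Theorem 1 applies to the filtered planner. If $K\ge(\lambda p)^{-L}$, the filter never overrides an optimal action.

**Remark 2 (Synthesis is elementary).** By Lemma 1, every policy has $D_t\le\varepsilon$ for some $t\le\kappa/\varepsilon$. Switching at that time to the FSCs of Lemma 1 lowers its safety probability by at most $\varepsilon$. An $\varepsilon$-optimal FSC can therefore be found in elementary time, by enumerating decision trees of this depth. This says nothing about the oracle itself, which need not switch.

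The argument also recovers [4, Theorem 1] without [4, Lemma 2], according to which almost every safe play reaches a belief of debt $0$. That lemma fails if, for instance, half of the mass is in a safe sink and half is in an indistinguishable state that fails with probability $1/2$ at each step and otherwise stays put.

## 4 The Construction DRAIN

We now show that the tower in Theorem 1 is unavoidable, even for exactly optimal policies.

**Theorem 2.** *Fix $\lambda_0\in(0,1)$. For all sufficiently large $k$, one can construct, in time polynomial in $k$, a blind POMDP with $O(k)$ states and actions such that:*

1. *a one-node FSC is safe with probability at least $1-2^{-k}$;*
2. *for every $\lambda\le\lambda_0$, every $\lambda$-optimal policy $\sigma$ satisfies*
$$\mathbb P^\sigma(\tau\le\mathrm{tow}(k))\le2^{-k}\qquad\text{and}\qquad\mathbb P^\sigma(\tau<\infty)=1.$$

The *greedy policy* minimizes the immediate failure probability $b_hf_a$, breaking ties in a fixed order. Its action queries can be answered in time polynomial in the sizes of the POMDP and the history.

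**Theorem 3.** *For every fixed rational $\lambda\in(0,1)$, Problem 1 is TOWER-complete in the following sense.*

- *(Membership) It can be solved in TOWER time with action queries.*
- *(Hardness) It is TOWER-hard to decide whether all $\lambda$-optimal policies are safe with probability at least $0.99$, or all are safe with probability $0$. This holds for blind POMDPs in which the greedy policy is $\lambda$-optimal.*

We prove both theorems by writing programs that move probability mass between registers, and forcing optimal policies to execute them. Fix $\theta=2^{-8}$.

*Transfer Programs.* We use the name of a register also for its content.

**Definition 4 (Transfer program).** A *transfer program* has finitely many registers, including a distinguished register $x$, and finitely many locations. Each location has a nonempty finite set of *options*. An option consists of a successor location and a rational substochastic matrix $F$ on the registers. It changes the vector $\nu$ of contents to $\nu F$. Its *cost* is the destroyed mass $|\nu|-|\nu F|$.

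An infinite run is *clear* if at every step $x>0$ and:

- (C1) the chosen option costs at most $x/2$;
- (C2) every other option of the current location would cost at least $\theta x$ more;
- (C3) the content of $x$ at most doubles.

The register $x$ plays the role of the debt. We use three kinds of location.

- A *move* has a single option, which redistributes mass at cost $0$.
- $\mathsf{Compare}(g)$ has two options. Option *small* destroys the fraction $\theta$ of $g$, and option *large* destroys the fraction $4\theta$ of $x$. Conditions (C1)–(C3) hold for *small* when $g\le2x$, and for *large* when $g\ge8x$.
- $\mathsf{Which}(u,u')$ has two options, which destroy all of $u$ and all of $u'$, respectively. If one register is empty and the other holds at least $x$, then (C1)–(C3) hold for the option that destroys the empty one.

The next three lemmas are proved in Appendix B.

**Lemma 3.** *Let $m\ge2$ satisfy $\lambda_0^m<\theta/2$. Suppose a transfer program has a clear run $o_0o_1\dots$ from rational contents of total mass $1$. Then one can construct in polynomial time a blind POMDP with at most $m(\#\text{registers}+\#\text{locations})+3$ states, whose actions are the options and an action* stop, *such that:*

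1. *for $\lambda\le\lambda_0$, a policy is $\lambda$-optimal if and only if it plays $o_j$ at time $1+jm$ for all $j$, and the greedy policy does so;*
2. *such a policy fails at time $2+jm$ with probability equal to the cost of $o_j$, and at no other times;*
3. *always playing* stop *fails with probability equal to the initial content of $x$.*

*Lowering the Debt.* While $x$ is allowed to shrink, transfer programs can perform arbitrary computations. Our counter machines are deterministic and start with all counters at zero. Their instructions are increments, zero tests, and decrements of positive counters.

**Lemma 4.** *A counter machine can be simulated by a transfer program with linearly many locations and options, whose registers are $x$, one register per counter, and a reservoir. Start with $\theta^k$ in $x$ and in each counter register. Then all steps of the simulation satisfy (C1)–(C3), their total cost is at most $\theta^k$, and the reservoir never decreases. After $t$ instructions, $x=\theta^{k+t}$, and the register of a counter with value $c$ holds $\theta^{-c}x$.*

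*Draining the Reservoir.* After a long computation, $x$ is tiny. We now want a clear run that destroys the whole reservoir, although each step may only destroy an amount comparable to $x$. Cutting so small a piece from the reservoir takes a long time, during which the comparisons use up $x$. We therefore feed $x$ from an intermediate pool, feed that pool from a larger one, and so on.

The program $\mathrm{DRAIN}_\ell$ has *pools* $u_0=x,u_1,\dots,u_\ell$, where $u_\ell$ is the reservoir. It also has argument registers $g_0,\dots,g_\ell$, and work registers $v_i,y_i,u_i'$ for $1\le i\le\ell$. To *run $\mathsf{Test}_i$ on* a register means to move its content to $g_i$, call $\mathsf{Test}_i$, and move the content of $g_i$ back.

The procedure $\mathsf{Test}_0$ executes $\mathsf{Compare}(g_0)$ and answers with the chosen option. For $i\ge1$, the procedure $\mathsf{Test}_i$ is as follows.

> 1. Move the fraction $\theta$ of $u_i$ to $v_i$, and the fraction $\theta$ of $g_i$ to $y_i$.
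> 2. Run $\mathsf{Test}_{i-1}$ on $v_i$. If it answers *large*, move the fraction $1-\theta$ of $v_i$ back to $u_i$ and of $y_i$ back to $g_i$, and repeat this line.
> 3. Run $\mathsf{Test}_{i-1}$ on $y_i$.
> 4. In one simultaneous move, empty $y_i$ into $g_i$, $u_{i-1}$ into $u_i$, and $v_i$ into $u_{i-1}$. Return the answer of line 3.

$\mathrm{DRAIN}_\ell$ calls $\mathsf{Test}_\ell$ forever, with $g_\ell$ empty.

Informally, $\mathsf{Test}_i$ compares its argument with $u_i$. It shrinks samples of both until the sample of $u_i$ matches $u_{i-1}$, and then delegates the comparison. The sample of $u_i$ now has exactly the size needed to renew $u_{i-1}$. Because samples shrink in steps of $\theta$, this renewal also corrects the small losses that $u_{i-1}$ has suffered.

Each procedure needs only one copy of its code. During the call in line 3, the content of $u_i$ is parked in $u_i'$. When $\mathsf{Test}_{i-1}$ returns, $\mathsf{Which}(u_i,u_i')$ determines which line called it, while the answer is kept in the location. So $\mathrm{DRAIN}_\ell$ has $O(\ell)$ registers, locations and options.

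**Lemma 5.** *Let $T_1,\dots,T_\ell$ be integers with $T_1=1$, $T_i\ge i$ and $T_{i+1}\le4^{T_i}$. Put $J_0=0$, $J_i=T_1+\dots+T_i$ and $w_i=\theta^{J_\ell-J_i}$. Suppose that $u_i=w_i$ for $i<\ell$, that $0.95\le u_\ell\le1$, and that all other registers are empty. Then $\mathrm{DRAIN}_\ell$ has a clear run along which the total mass tends to $0$.*

The condition $T_{i+1}\le4^{T_i}$ allows each additional pool to contribute one exponential.

*Proof (of Theorem 2).* Let $\ell=k+2$, and let $T_i=\mathrm{tow}(i-1)$ for $1\le i<\ell$. Chaining fixed routines for copying, addition and exponentiation gives a counter machine with $O(k)$ instructions and counters that stores $J_1,\dots,J_{\ell-1}$ in separate counters. Its running time $t$ is $O(k\cdot\mathrm{tow}(k))$. As increments have size one, we also have $t\ge J_{\ell-1}+2>\mathrm{tow}(k)$.

Simulate this machine by Lemma 4, placing all remaining initial mass in the reservoir $u_\ell$. For large $k$, the reservoir holds at least $0.95$. At the end, move the register of $J_i$ to $u_i$ for $1\le i<\ell$, empty the other counter registers into $u_\ell$, and start $\mathrm{DRAIN}_\ell$.

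Set $T_\ell=k+t-J_{\ell-1}$. For large $k$ we have $\ell\le T_\ell\le4^{T_{\ell-1}}$. Also $x=\theta^{k+t}=w_0$, and $u_i=\theta^{-J_i}x=w_i$ for $i<\ell$. Lemma 5 therefore applies.

The combined run is clear and has total cost $1$. Its first $\mathrm{tow}(k)$ steps cost at most $\theta^k$ in total, and initially $x=\theta^k$. Lemma 3 now gives both claims. ∎

*Proof (of Theorem 3).* Membership is Corollary 1.

For hardness, consider the following problem: given $k$ in unary and a counter machine $\mathcal N$ with at most $k$ instructions, decide whether $\mathcal N$ halts within $\mathrm{tow}(k)$ steps. It is TOWER-hard, also when restricted to large $k$, because counter machines simulate Turing machines with elementary slowdown [13,16].

Modify the machine in the previous proof. After computing the $J_i$, it runs $\mathcal N$ on fresh counters for at most $\mathrm{tow}(k)$ steps, using a further counter as a clock. If $\mathcal N$ halts, the transfer program repeats the identity move forever. Otherwise it starts $\mathrm{DRAIN}_\ell$ as before.

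The size is still $O(k)$, and the machine still runs for $O(k\cdot\mathrm{tow}(k))$ steps. So the run is clear in both cases. Its total cost is at most $\theta^k<0.01$ in the first case, and $1$ in the second. Lemma 3 completes the reduction. ∎

**Remark 3 (Other events).** Corollary 1 is specific to the event that the planner is penalized for. Simulate $\mathcal N$ without a clock. If it halts, move the reservoir to a fresh register and then idle. The optimal policies visit the states of this register with probability at least $0.95$ if $\mathcal N$ halts, and with probability $0$ otherwise. Thus no algorithm with action queries can approximate the probability that the oracle visits a given set of non-bad states.

## 5 Discount Factors Close to One

One may try to avoid verifying the oracle by choosing $\lambda$ large. Proposition 1(1) of [4] asserts that for a suitable $\lambda$, a high discounted reward implies a high safety probability. Its proof fixes the policy first, and the resulting $\lambda$ depends on that policy. This dependence cannot be removed in general, since a policy may wait safely for a long time and then fail on purpose.

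The policy of the oracle changes with $\lambda$, so a uniform bound is needed. Such a bound holds for optimal policies.

**Theorem 4.**

1. *Every $\lambda$-optimal policy $\sigma$ satisfies*
$$\mathbb P^\sigma(\Box\neg\mathsf{Bad})\ \ge\ 1+\mathbb E^\sigma(\mathsf{Rew}^\lambda)-\kappa(1-\lambda)\ \ge\ \sup_{\sigma'}\mathbb P^{\sigma'}(\Box\neg\mathsf{Bad})-\kappa(1-\lambda).$$
2. *For every $k\ge2$, there is a blind POMDP with $4k+3$ states and $p=1/k$ in which a one-node FSC is safe with probability $1-1/k$, but every $\lambda$-optimal policy fails almost surely whenever $1-\lambda>k\,2^{1-2^k}$.*

*Proof.* (1) By optimality and Lemma 2,
$$\mathbb E^\sigma(\lambda^{\tau-t};\ t<\tau<\infty)=\sum_{|h|=t}V(b_h)\le\lambda D_t.$$
Summing over $t\ge0$ and using Lemma 1 gives
$$\frac{\lambda}{1-\lambda}\Big(\mathbb P^\sigma(\tau<\infty)-\mathbb E^\sigma(\lambda^\tau)\Big)\le\lambda\kappa.$$
This is the first inequality. The second follows from $\mathbb E^\sigma(\lambda^\tau)\le\mathbb E^{\sigma'}(\lambda^\tau)\le\mathbb P^{\sigma'}(\tau<\infty)$.

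(2) There are an initial state, a safe sink and a bad sink. Each other state consists of an index $i\in\{1,\dots,k\}$, a bit, and a mark that is on or off. The initial state leads to a uniformly random index, with bit $0$ and mark on. On the indexed states, the actions behave as follows.

- Action $\mathit{inc}_j$ requires bit $1$ if $i<j$, and bit $0$ if $i=j$. It fails if the requirement is violated. Otherwise it flips the bit when $i\le j$, and for every $i$ it turns the mark off with probability $1/2$.
- Action *reset* fails unless the bit is $1$ and the mark is off. Otherwise it sets the bit to $0$ and turns the mark on.
- Action *stop* fails with probability $1/k$, and otherwise enters the safe sink.

Always playing *stop* is safe with probability $1-1/k$.

Consider the policy that counts in binary from $0$ to $2^k-1$, resets, and repeats. Each reset destroys the fraction $q=2^{1-2^k}$ of the remaining mass, so this policy fails almost surely. At every sub-belief $b$ that it visits after time $0$, the indices have equal mass and each index has a definite bit. Hence every other action fails immediately on at least the fraction $1/k$ of the mass, and has $Q$-value at least $\lambda|b|/k$. Continuing to count has $Q$-value at most $\lambda q|b|/(1-\lambda)$. This is strictly smaller when $1-\lambda>kq$. ∎

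## 6 Conclusion and Future Work

We have shown that the safety of an optimal discounted POMDP policy can be approximated from action queries, for every discount factor, and that this problem is TOWER-complete. Both bounds come from the same mechanism. A state of large mass needs a long time to produce a small risk, and each additional state can extend by one exponential the time for which a small risk is sustained.

Two questions remain. First, our hard instances use beliefs whose entries have very different magnitudes. It would be useful to identify natural classes of POMDPs in which the horizon is elementary. Second, the filter of Remark 1 makes any deterministic planner verifiable, but at the price of a tower. One may ask for a filter that gives a short verification horizon while rarely overriding the planner.

## A Missing Proofs from Section 3

*Proof (of Lemma 1).* Let $\mathcal W_j$ be the family of sets $X$ of non-bad states, contained in one observation, from which a single policy surely avoids $\mathsf{Bad}$ for $j$ steps. Then $X\in\mathcal W_{j+1}$ exactly when there is an action $a$ such that $f_a$ vanishes on $X$ and, for each $z\notin\mathsf{Bad}$, the set of $a$-successors of $X$ with observation $z$ belongs to $\mathcal W_j$.

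These families decrease, each determines the next, and $|\mathcal W_0|\le2^n$. Hence $\mathcal W_L=\mathcal W_{L+1}$. Choosing a witnessing action for each set of $\mathcal W_L$, and tracking the successor sets, gives an FSC that is surely safe from any such set. So $\mathcal W_L$ is the family of safe sets. Started at a set attaining $d(b)$, this FSC fails with probability at most $d(b)$.

Now fix $\sigma$. Let $X$ be the set of states in the support of $b$ from which $\sigma$ surely avoids $\mathsf{Bad}$ for $L$ steps. Then $X$ is safe. From each other state of the support, some path of probability at least $p^L$ fails within $L$ steps. Thus $\mathbb P_b^\sigma(\tau\le L)\ge p^Ld(b)$.

Applying this after every history of length $t$ gives (2). Finally, each finite value of $\tau$ lies in at most $L$ of the intervals $(t,t+L]$. Summing (2) therefore gives $\sum_tD_t\le\kappa|b|$. ∎

*Proof (of Lemma 2).* The lower bound on $V$ follows from (2) with $t=0$. The upper bound follows from the FSC of Lemma 1, since $\tau\ge1$. Combining the two bounds,
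$$b_hf_{\sigma(h)}+\sum_zd(b_{hz})\le\frac{Q(b_h,\sigma(h))}{\lambda(\lambda p)^L}\le\frac{\rho V(b_h)}{\lambda(\lambda p)^L}\le\rho(\lambda p)^{-L}d(b_h).\qquad∎$$

## B Missing Proofs from Section 4

*Proof (of Lemma 3).* The states are an initial state, a safe sink, a bad sink, and the pairs $(r,i)$, where $0\le i<m$ and $r$ is a location or a register other than $x$. The content of $x$ is stored in the state of the current location. The transitions are as follows.

- From the initial state, every action produces the initial contents on the states $(r,0)$.
- From $(r,i)$ with $i\ne0$, every action leads to $(r,(i+1)\bmod m)$.
- Let $o$ be an option of location $q$, with matrix $F$ and successor $q'$. Action $o$ moves mass from the states $(\cdot,0)$ to the states $(\cdot,1)$ according to $F$, reading $x$ as $q$ in the source and as $q'$ in the target. The mass destroyed by $F$ goes to the bad sink. So does all mass in $(q'',0)$, for every location $q''\ne q$.
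- Action *stop* sends $(r,0)$ to the bad sink if $r$ is a location, and to the safe sink otherwise.

Claims 2 and 3 are immediate from this definition.

For claim 1, suppose that $o_0,\dots,o_{j-1}$ have been played at the prescribed times. Then the sub-belief $b$ at time $1+jm$ encodes the $j$-th configuration of the run. Let $c$ be the cost of $o_j$, and let $b'$ encode the next configuration. By (C3), playing *stop* from $b'$ shows that $V(b')\le2\lambda x$. Therefore
$$Q(b,o_j)=\lambda c+\lambda^mV(b')\le\lambda(c+2\lambda^mx)<\lambda(c+\theta x).$$

Every other action $a$ satisfies $bf_a\ge c+\theta x$. For an option of the current location, this is (C2). Each remaining action destroys all of $x$, and $x\ge c+\theta x$ by (C1). Since $Q(b,a)\ge\lambda bf_a$, the option $o_j$ is both the unique optimal action and the unique greedy action.

At all other times, all actions have the same effect. Claim 1 follows by induction on $j$. ∎

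*Proof (of Lemma 4).* Each instruction will multiply $x$ by $\theta$. All mass released by a move is sent to the reservoir.

For an increment or decrement, use one move. It multiplies $x$ by $\theta$, and it multiplies the register of each counter by $\theta^{1-\Delta}$, where $\Delta\in\{-1,0,1\}$ is the change of that counter.

For a zero test, apply $\mathsf{Compare}$ to the register of the counter. This register holds $x$ if the counter is zero, and at least $256x$ otherwise. So the correct option satisfies (C1)–(C3). Follow it by a move that leaves $x$ and each counter register with exactly $\theta$ times its content before the comparison. This is possible because the comparison leaves each register a fraction of its content that depends only on the option and is at least $1-4\theta\ge\theta$.

The stated invariants follow by induction. The total cost is at most $\sum_{t\ge0}4\theta\cdot\theta^{k+t}\le\theta^k$. ∎

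*Proof (of Lemma 5).* We first prescribe a run without reference to costs. We then compute the register contents along it, and check that it is clear.

*The run.* Each call receives a prescribed answer. The top-level calls of $\mathsf{Test}_\ell$ receive *small*. Within a call of $\mathsf{Test}_i$, the $t$-th call in line 2 receives *large* for $t<T_i$ and *small* for $t=T_i$. The call in line 3 inherits the answer of the enclosing call.

Each $\mathsf{Test}_0$ takes its prescribed option. Each $\mathsf{Which}(u_i,u_i')$ destroys the register not in use, which is empty. By induction on $i$, every call terminates and returns its prescribed answer. A call of $\mathsf{Test}_i$ makes exactly $T_i+1$ calls of $\mathsf{Test}_{i-1}$.

*Effect of a call on its argument.* Consider a call of $\mathsf{Test}_i$ whose argument has mass $g$. For $i\ge1$, line 3 is applied to the mass $\theta^{T_i}g$, while the rest of the argument waits in $g_i$. By induction on $i$:

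- the last comparison of the call is applied to the mass $\theta^{J_i}g$;
- the argument is returned intact if the answer is *large*, and it loses exactly $\theta^{1+J_i}g$ if the answer is *small*.

*Effect on the pools.* Let $\bar u_0=x$. For $i\ge1$, let $\bar u_i$ be the content of $u_i$, except that during a call of $\mathsf{Test}_i$ we keep $\bar u_i$ at its entry value until line 4 is executed. The $t$-th call in line 2 then has argument $\theta^t\bar u_i$.

Put $\xi_i=\bar u_i/w_i$. Since $w_{i-1}=\theta^{T_i}w_i$, these numbers change only in the following ways.

- A comparison with answer *large* multiplies $\xi_0$ by $1-4\theta$.
- Line 4 of $\mathsf{Test}_i$ performs the simultaneous assignments
$$\xi_{i-1}\leftarrow(1-\theta^{1+J_{i-1}})\,\xi_i,\qquad \xi_i\leftarrow(1-\theta^{T_i})\,\xi_i+\theta^{T_i}\xi_{i-1}.\tag{4}$$

In particular, all $\xi_i$ stay positive. We call the first assignment in (4) a *renewal* of $\xi_{i-1}$. We call the other two kinds of change *drifts*.

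*The pools stay in proportion.* We claim that at all times
$$|\ln\xi_i-\ln\xi_\ell|\le1/4\qquad\text{for all }i.\tag{5}$$
This implies that all ratios $\xi_i/\xi_j$ lie in $[1/2,2]$. Initially, the differences in (5) are at most $\ln(1/0.95)<0.06$.

Suppose that (5) held at all earlier times. Then every drift so far has changed $\ln\xi_0$ by at most $5\theta$, or $\ln\xi_i$ by at most $\theta^{T_i}$ for $i\ge1$.

Let $i<\ell$. The value $\xi_i$ is renewed at the end of each call of $\mathsf{Test}_{i+1}$, and it drifts at most $T_{i+1}+1$ times during such a call. So $\ln\xi_i$ is within $\delta_i$ of the value of $\ln\xi_{i+1}$ just before the last renewal of $\xi_i$, where
$$\delta_0=12\theta,\qquad \delta_i=(T_{i+1}+1)\theta^{T_i}+2\theta^{1+J_i}\le2(4\theta)^{T_i}\le2\cdot64^{-i}\quad(i\ge1).$$
If $\xi_i$ has not yet been renewed, then $\ln\xi_i$ is within $\delta_i$ of its own initial value.

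Apply this observation repeatedly, moving back in time and up one level at each application. We reach either an earlier value of $\ln\xi_\ell$ or an initial value. The accumulated error is at most
$$\sum_j\delta_j\le 12/256+2/63<0.08.$$

Every top-level call renews all of $\xi_0,\dots,\xi_{\ell-1}$. Hence each application passes back over at most one execution of line 4 of $\mathsf{Test}_\ell$. There are at most $\ell$ applications. So over the period traversed, $\ln\xi_\ell$ has changed by at most $\ell\theta^{T_\ell}\le\ell\theta^\ell<0.01$.

The current difference in (5) is therefore less than $0.08+0.01+0.06<1/4$. This proves the claim.

*The run is clear.* Consider any comparison, and follow the chain of line 3 calls upwards from it. If the chain ends at a top-level call, the compared mass is $0$ and the answer is *small*, as required.

Otherwise the chain ends at the $t$-th call in line 2 of some $\mathsf{Test}_i$, and our comparison is the last one of that call. The compared mass is then
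$$\theta^{t+J_{i-1}}\bar u_i=\theta^{t-T_i}\,\frac{\xi_i}{\xi_0}\,x.$$
For $t=T_i$, this is at most $2x$ and the answer is *small*. For $t<T_i$, it is at least $128x$ and the answer is *large*. So all comparisons satisfy (C1)–(C3).

At $\mathsf{Which}(u_i,u_i')$, the register in use holds at least $(1-\theta)\bar u_i\ge(1-\theta)x/(2\theta)\ge x$. Finally, the only moves that change $x$ are renewals of $\xi_0$. These multiply $x$ by at most $\xi_1/\xi_0\le2$. Hence the run is clear.

*All mass is destroyed.* Between two top-level calls, all mass lies in the pools. It equals $\sum_iw_i\xi_i\le4\xi_\ell$, because $\sum_iw_i\le2$. The next top-level call destroys the mass $\theta^{1+J_\ell}\xi_\ell$ from $v_\ell$ alone. Each top-level call thus destroys at least the fixed fraction $\theta^{1+J_\ell}/4$ of the remaining mass, so the total mass tends to $0$. ∎
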